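\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mw}{{\mathcal{M}_w}}
\newcommand{\Mo}{{\mathcal{M}_0}}
\newcommand{\N}{{\mathcal{N}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{o_P(n^{-1/2})}

\title{A Short Proof of the Asymptotic Super-Efficiency of Adaptive-TMLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of van der Laan, Qiu, Tarp and van der Laan on adaptive targeted maximum likelihood estimation (A-TMLE). It says that an estimator built on a learned working model is asymptotically normal and attains the efficiency bound of an unknown oracle model. We give a short, self-contained proof. The efficiency claim, which the original proof imports from a general theory of projection parameters, follows from one application of $\log x\le 2(\sqrt{x}-1)$. The bias of the working model is handled by one identity, whether or not the working model lies inside the oracle model. The theorem is false exactly as printed, as we show by example. We therefore correct its statement, make its regularity conditions explicit, and prove every conclusion of the corrected theorem.
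\end{abstract}

\section{Introduction}
Real-world data can make the analysis of a randomized trial more precise, but pooling the two sources can also bias it. Van der Laan, Qiu, Tarp and van der Laan \cite{atmle} address this problem with A-TMLE. Their estimator learns a working model $\Mw$, projects the true distribution $P_0$ onto it, and estimates the treatment effect of the projection. Their Theorem 1 justifies the procedure. If $\Mw$ approximates an oracle model $\Mo$ containing $P_0$, then the estimator is asymptotically normal around the original target, and its influence function is the efficient one in $\Mo$.

Most of that theorem is the usual analysis of a TMLE. Two assertions go further. One is that the projection causes a negligible bias. The argument for this in \cite{atmle} treats the case where the projection of $P_0$ lies in $\Mo$, and sketches an extension. The other is that the limiting influence function is efficient in $\Mo$. This is quoted from \cite{adml}.

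Our proof shortens both steps. First, we obtain efficiency from the fact that the projection of a distribution onto $\Mo$ fits it at least as well as $P_0$ does. This comparison shows that moving $P_0$ orthogonally to $\Mo$ does not move the projection to first order. It needs no second derivative of the loss, no remainder bound, and no gradient at any point other than $P_0$. Second, we expand the oracle parameter directly at the working projection of $P_0$. That parameter is defined on the whole model, so the non-nested case needs no separate argument. The only external results used are standard properties of Donsker classes and Slutsky's lemma.

We do not prove Theorem 1 of \cite{atmle} word for word, because in that form it is false. In particular, its approximation condition for non-nested models allows a bias much larger than $n^{-1/2}$, and its efficiency claim can fail for squared-error projections. Section \ref{sec:changes} lists every difference between the printed statement and the one proved here.

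\subsection{Related work}
Working and oracle projection parameters, and the second-order nature of their difference, are due to van der Laan, Carone, Luedtke and van der Laan \cite{adml}. The 2026 version of that paper obtains the oracle influence function from a Riesz representer for the Hessian of the risk, and compares non-nested models inside a union model. That machinery, developed further in \cite{autodml}, covers general losses. For the efficiency claim, the closest earlier result is Theorem 1 of Carone, Luedtke and van der Laan \cite{carone}, who differentiate a parameter along a Kullback--Leibler projected path. Their argument requires an estimating equation along that path, continuity of the efficient influence function, and a remainder bound, each verified in a further theorem. Ours replaces these by one tangency condition on $\Mo$ at $P_0$. More recent work treats A-TMLE for treatment rules \cite{xu} and its gains in precision \cite{karim}.

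Several of our ideas are borrowed. That statistical projections are orthogonal to first order is a classical theme \cite{pfanzagl}. As we recall it, the 2023 version of \cite{adml} already perturbs $P_0$ orthogonally to the tangent space, assuming that the score equations characterize the projection. We avoid that assumption with a population form of the basic inequality for maximum likelihood \cite[Chapter 4]{geer}. The tangency condition is in the spirit of Chernoff \cite{chernoff}. The score equation and the empirical process steps are those of \cite{atmle}.

\subsection{Organization of the article}
Section \ref{sec:problem} fixes the notation and assumptions. Section \ref{sec:decomp} decomposes the estimation error, and Section \ref{sec:ingredients} states two properties of the projection. Section \ref{sec:theory} derives the theorem and compares it with the printed one. Section \ref{sec:discussion} discusses its scope. Appendix A proves the two properties. Appendix B contains examples, none of which is used in the proof.

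\section{The Estimation Problem}\label{sec:problem}
The data are an i.i.d.\ sample of size $n$ from $P_0\in\M$, with empirical measure $P_n$, and the target is $\Psi(P_0)$ for a map $\Psi:\M\to\mathbb{R}$. In \cite{atmle}, an observation $O=(S,W,A,Y)$ consists of a trial indicator, covariates, a treatment and an outcome, and
\[
\Psi(P)=E_P\{E_P(Y\mid S=1,W,A=1)-E_P(Y\mid S=1,W,A=0)\}.
\]
Like the original, our proof applies to a general $\Psi$. We write $Pf=\int f\,dP$. Lower-case letters denote densities with respect to a dominating measure $\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Probabilities are outer probabilities where necessary.

\subsection{Paths and canonical gradients}
A \emph{path} through $P$ with score $h\in L^2_0(P)$ is a family $Q_t$, indexed by $t$ in a neighborhood of zero, with $Q_0=P$ and
\[
\|\sqrt{q_t}-\sqrt p-\tfrac t2 h\sqrt p\|=o(t).
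\]
We call it \emph{smooth} if $r_t=dQ_t/dP$ exists and both $(r_t-1)/t$ and $(\log r_t)/t$ tend to $h$ in $L^2(P)$. The tangent space $T_\N(P)$ of a model $\N$ is the closed linear span of the scores of its paths through $P$. A \emph{gradient} of $\Phi:\N\to\mathbb{R}$ at $P$ is a function $D\in L^2_0(P)$ such that $\Phi(Q_t)=\Phi(P)+tP(Dh)+o(t)$ along these paths. The unique gradient in $T_\N(P)$ is the \emph{canonical gradient}, or efficient influence function.

\subsection{Projection parameters}
Let $\Mw\subset\M$ be a working model, which may depend on the data. Let $\Mo\subset\M$ be a fixed oracle model containing $P_0$. For $\N\in\{\Mw,\Mo\}$, let $\Pi_\N(P)$ minimize $\KL(P,Q)=P\log(p/q)$ over $Q\in\N$. This is the projection used in the proof in \cite{atmle}, and it fixes every member of $\N$. Section \ref{sec:ls} treats squared-error projections.

Let $D_{\N,P}$ be the canonical gradient at $P$ of $\Psi_\N=\Psi\circ\Pi_\N:\M\to\mathbb{R}$, and define the exact remainder
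\[
R_\N(P,P_0)=\Psi_\N(P)-\Psi_\N(P_0)+P_0D_{\N,P}.
\]
As in \cite{atmle}, the existence of these objects is part of the setting. Put
\[
P_{0,n}=\Pi_\Mw(P_0),\qquad \tilde P_{0,n}=\Pi_\Mo(P_{0,n}),\qquad B_n=\Psi_\Mw(P_0)-\Psi(P_0),
\]
and let $\tilde D_n$ be the orthogonal projection of $D_{\Mo,P_{0,n}}$ onto $T_\Mw(P_{0,n})$ in $L^2(P_{0,n})$. For an estimator $P_n^\star\in\Mw$, write $\psi_n^\star=\Psi_\Mw(P_n^\star)$ and $D_n^\star=D_{\Mw,P_n^\star}$.

\subsection{Regularity conditions}
The regularity of the models is left implicit in \cite{atmle}. We use the following conditions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} With probability tending to one, $dP_0/dP_{0,n}$ exists and lies in $L^2(P_{0,n})$, and the scores of smooth paths in $\Mw$ span a dense subspace of $T_\Mw(P_{0,n})$.
\item\label{A2} Every element of $T_\M(P_0)$ is the score of a smooth path in $\M$.
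\item\label{A3} If $h\in T_\M(P_0)$ is orthogonal to $T_\Mo(P_0)$, then
\[
\langle h\sqrt{p_0},\sqrt q-\sqrt{p_0}\rangle=o(\|\sqrt q-\sqrt{p_0}\|)\quad\text{as }\|\sqrt q-\sqrt{p_0}\|\to0\text{ with }Q\in\Mo.
\]
\end{enumerate}
Condition \ref{A1} justifies the differentiation of the log-likelihood on which \cite{atmle} relies; compare \cite[Theorem 2]{carone}. The other two are used only for the efficiency claim.

Condition \ref{A2} holds in the nonparametric model of \cite{atmle}: take $q_t\propto\{1+\frac12\tanh(2th)\}p_0$ and apply dominated convergence. If the treatment mechanism is known, tilt each of the other factors of the likelihood in this way. Condition \ref{A3} says that $\Mo$ is tangent to its tangent space, and it involves neither $\Psi$ nor the projection. Example 1 in Appendix B checks it for semiparametric regression models of the kind used in \cite{atmle}.

\section{Decomposition of the Estimation Error into a Sampling Term and a Bias Term}\label{sec:decomp}
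The error $\psi_n^\star-\Psi(P_0)$ is the sum of $\psi_n^\star-\Psi_\Mw(P_0)$ and $B_n$. Each has an exact expression.

\begin{lemma}\label{lem:decomp}
We have
\begin{equation}\label{eq:sampling}
\psi_n^\star-\Psi_\Mw(P_0)=(P_n-P_0)D_n^\star+R_\Mw(P_n^\star,P_0)-P_nD_n^\star.
\end{equation}
For every function $f$ with $(P_{0,n}-P_0)f=0$,
\begin{equation}\label{eq:bias}
B_n=\{\Psi(P_{0,n})-\Psi(\tilde P_{0,n})\}+(P_{0,n}-P_0)(D_{\Mo,P_{0,n}}-f)+R_\Mo(P_{0,n},P_0).
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:sampling} restates the definition of $R_\Mw$. In \eqref{eq:bias}, the middle term equals $-P_0D_{\Mo,P_{0,n}}$ because a gradient at $P_{0,n}$ has mean zero under $P_{0,n}$. The last term equals $\Psi(\tilde P_{0,n})-\Psi(P_0)+P_0D_{\Mo,P_{0,n}}$ because $\Pi_\Mo(P_0)=P_0$. The three terms therefore add up to $\Psi(P_{0,n})-\Psi(P_0)=B_n$.
\end{proof}

\section{Ingredients for Analyzing the Projection: Score Equation and Canonical Gradient}\label{sec:ingredients}

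\subsection{Score equation of the working projection}
The first-order condition for $P_{0,n}$ lets us take $f=\tilde D_n$ in \eqref{eq:bias}.

\begin{lemma}\label{lem:score}
On the event in \ref{A1}, $P_0s=P_{0,n}s=0$ for every $s\in T_\Mw(P_{0,n})$.
\end{lemma}

\subsection{Canonical gradient of the oracle parameter}
The next lemma takes the place of the result that \cite{atmle} quotes from \cite{adml}.

\begin{lemma}\label{lem:eff}
Under \ref{A2} and \ref{A3}, $D_{\Mo,P_0}$ is the canonical gradient at $P_0$ of the restriction $\Psi:\Mo\to\mathbb{R}$.
\end{lemma}

Appendix A proves both lemmas directly from the definition of the projection.

\section{Asymptotic Super-Efficiency of A-TMLE}\label{sec:theory}
We derive the conclusions in order and then collect them in a theorem. Let $\mathbb{G}_n=n^{1/2}(P_n-P_0)$. We use three standard properties of a $P_0$-Donsker class $\mathcal F$ \cite[Sections 2.1 and 2.10]{vdvw}. First, $\sup_{f\in\mathcal F}|\mathbb{G}_nf|=O_P(1)$. Second, adding one square-integrable function to $\mathcal F$ leaves it Donsker. Third, if random functions $f_n$ and $g_n$ lie in $\mathcal F$ with probability tending to one, then
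\begin{equation}\label{eq:equi}
P_0(f_n-g_n)^2=o_P(1)\quad\text{implies}\quad\mathbb{G}_n(f_n-g_n)=o_P(1).
\end{equation}

When $P_nD_n^\star=\op$, identity \eqref{eq:sampling} gives \eqref{T1} below. By Lemma \ref{lem:score}, identity \eqref{eq:bias} holds with $f=\tilde D_n$, with probability tending to one. If its three terms are $\op$, then so is $B_n$, and adding $B_n$ to \eqref{T1} gives \eqref{T2}. If also $R_\Mw(P_n^\star,P_0)=\op$, then
\[
n^{1/2}\{\psi_n^\star-\Psi(P_0)\}=\mathbb{G}_nD_n^\star+o_P(1),
\]
which is \eqref{T3}. The right-hand side is $O_P(1)$ when $D_n^\star\in\mathcal F$.

Now apply \eqref{eq:equi} with $f_n=D_n^\star$. The choice $g_n=D_{\Mw,P_0}$ gives \eqref{T4}. Since $P_0D_{\Mw,P_0}=0$, Slutsky's lemma then gives \eqref{T5}. The choice $g_n=D_{\Mo,P_0}$, in the class $\mathcal F\cup\{D_{\Mo,P_0}\}$, gives \eqref{T6}; the premise of \eqref{eq:equi} follows here from the triangle inequality. Lemma \ref{lem:eff} identifies the influence function in \eqref{T6}. We have proved the following result.

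\begin{theorem}\label{thm}
Let $P_n^\star\in\Mw$ satisfy $P_nD_n^\star=\op$. Then
\begin{equation}\label{T1}
\psi_n^\star-\Psi_\Mw(P_0)=(P_n-P_0)D_n^\star+R_\Mw(P_n^\star,P_0)+\op.
\end{equation}
\textbf{Oracle model approximation condition:} Suppose that \ref{A1} holds and that each of
\begin{equation}\label{eq:oracle}
\Psi(\tilde P_{0,n})-\Psi(P_{0,n}),\qquad(P_{0,n}-P_0)(D_{\Mo,P_{0,n}}-\tilde D_n),\qquad R_\Mo(P_{0,n},P_0)
\end{equation}
is $\op$. More generally, it suffices that $B_n=\op$. Then
\begin{equation}\label{T2}
\psi_n^\star-\Psi(P_0)=(P_n-P_0)D_n^\star+R_\Mw(P_n^\star,P_0)+\op.
\end{equation}
\textbf{Rate of convergence condition:} Suppose in addition that $R_\Mw(P_n^\star,P_0)=\op$. Then
\begin{equation}\label{T3}
\psi_n^\star-\Psi(P_0)=(P_n-P_0)D_n^\star+\op.
\end{equation}
\textbf{Donsker class condition:} Suppose in addition that $D_n^\star$ lies in a $P_0$-Donsker class $\mathcal F$ with probability tending to one. Then $\psi_n^\star-\Psi(P_0)=O_P(n^{-1/2})$.

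For each of the two remaining parts, assume the preceding conditions and $P_0(D_n^\star-D_{\Mw,P_0})^2=o_P(1)$.

\noindent\textbf{Asymptotic normality condition:} If $D_{\Mw,P_0}\in\mathcal F$ with probability tending to one, then
\begin{equation}\label{T4}
\psi_n^\star-\Psi(P_0)=(P_n-P_0)D_{\Mw,P_0}+\op.
\end{equation}
Let $\sigma_{0,n}^2=P_0D_{\Mw,P_0}^2$. If moreover $\sigma_{0,n}^{-1}=O_P(1)$ and $n^{1/2}P_nD_{\Mw,P_0}/\sigma_{0,n}\Rightarrow N(0,1)$, then
\begin{equation}\label{T5}
n^{1/2}\{\psi_n^\star-\Psi(P_0)\}/\sigma_{0,n}\Rightarrow N(0,1).
\end{equation}
\textbf{Asymptotic linearity condition:} If $P_0(D_{\Mw,P_0}-D_{\Mo,P_0})^2=o_P(1)$, then
\begin{equation}\label{T6}
\psi_n^\star-\Psi(P_0)=P_nD_{\Mo,P_0}+\op.
\end{equation}
Here $D_{\Mo,P_0}$ is the efficient influence function of $\Psi_\Mo:\M\to\mathbb{R}$. Under \ref{A2} and \ref{A3}, it is also the efficient influence function of $\Psi:\Mo\to\mathbb{R}$.
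\end{theorem}

\subsection{Comparison with the printed statement}\label{sec:changes}
Theorem \ref{thm} differs from Theorem 1 of \cite{atmle} in the following ways. The examples are in Appendix B.
\begin{enumerate}
\item \emph{Two slips.} The printed form of \eqref{T1} omits the term $\op$. The printed rate of consistency is $\op$ where $O_P(n^{-1/2})$ is meant.

\item \emph{The base point.} The printed theorem defines $\tilde D_n$ at $P_{0,n}$, as we do. It then writes the middle quantity of \eqref{eq:oracle} at $\tilde P_{0,n}$, which need not belong to $\Mw$. The two versions coincide when $P_{0,n}\in\Mo$, the case worked out in \cite{atmle}. Otherwise the printed version is insufficient (Example 2). To see what it misses, note that for any integrable $f$ the definition of $R_\Mo$ gives
\[
\Psi(\tilde P_{0,n})-\Psi(P_0)=(\tilde P_{0,n}-P_0)(D_{\Mo,\tilde P_{0,n}}-f)+(\tilde P_{0,n}-P_0)f+R_\Mo(\tilde P_{0,n},P_0).
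\]
Let $f$ be the projected gradient in the printed condition, however it is interpreted. Under the printed hypotheses, \eqref{T2} holds exactly when the last two terms sum to $\op$. In every such case $B_n=\op$, so Theorem \ref{thm} applies.

\item \emph{The oracle remainder.} The bound on the third quantity of \eqref{eq:oracle} is used in the proof in \cite{atmle} but omitted from the statement, and \eqref{T2} can fail without it (Example 3). It costs nothing once $P_n^\star$ converges at the rate $o_P(n^{-1/4})$, in the sense that $\KL(P_0,P_n^\star)=\op$, and the remainder is second order, in the sense that $|R_\Mo(P,P_0)|\le C\,\KL(P_0,P)$. Indeed, $\KL(P_0,P_{0,n})\le\KL(P_0,P_n^\star)$ because $P_n^\star\in\Mw$.

\item \emph{The random influence function.} We make explicit that $D_{\Mw,P_0}\in\mathcal F$ in \eqref{T4} and that $\sigma_{0,n}^{-1}=O_P(1)$ in \eqref{T5}. Without the first requirement, $D_{\Mw,P_0}$ could be changed at the sample points when $P_0$ has no atoms. Without the second, the permitted error in $P_nD_n^\star$ could exceed the standard error. Neither is needed for \eqref{T6}.

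\item \emph{The loss and the regularity conditions.} We specify the likelihood projection and state \ref{A1}--\ref{A3}. The efficiency claim can fail for squared-error loss (Example 4), and it can fail if \ref{A3} is simply deleted (Example 5).
\end{enumerate}

\subsection{Squared-error projections}\label{sec:ls}
The estimator implemented in \cite{atmle} writes $\Psi$ as a pooled effect minus a bias parameter and uses a least-squares projection for each. The regressors $X$ are $(W,A)$ for the first component and $(S,W,A)$ for the second. The projection keeps the law of $X$ and replaces $m_0(X)=E_0(Y\mid X)$ by its $L^2(P_0)$ projection $m_w$ onto a linear space $\mathcal Q_w$.

Lemma \ref{lem:decomp} does not depend on the loss, and the normal equations take the place of Lemma \ref{lem:score}. For any least-squares score $f=b(X)+a(X)\{Y-m_w(X)\}$, with $a\in\mathcal Q_w$ and $b\in L^2_0(P_0)$,
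\[
(P_{0,n}-P_0)f=-P_0\{a(m_0-m_w)\}=0.
\]
Hence \eqref{T1}--\eqref{T6} hold for each component, without \ref{A1} and with any such $f$ in place of $\tilde D_n$. They also hold for the difference of the components, because its bias, gradients and remainders are the corresponding differences. Only the last sentence of Theorem \ref{thm} is lost.

\section{Discussion}\label{sec:discussion}
Beyond the usual analysis of a TMLE, the theorem rests on two facts. The working projection solves its score equations, and the oracle projection ignores, to first order, perturbations orthogonal to the oracle model. Both follow from comparing a minimizer of the Kullback--Leibler divergence with a competitor.

Like the original, Theorem \ref{thm} is stated under high-level conditions and at a fixed $P_0$. We have not verified the approximation condition for any particular model selector, and we make no claim of uniform validity over $\M$.

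\section*{Appendix A: Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:score}]
By \ref{A1}, the linear map $f\mapsto P_0f$ is continuous on $L^2(P_{0,n})$. Take a smooth path in $\Mw$ through $P_{0,n}$, with score $s$ and likelihood ratio $r_t$. Since $P_{0,n}$ minimizes $\KL(P_0,\cdot)$ over $\Mw$,
\[
0\ge P_0\log r_t=tP_0s+o(t)
\]
for both signs of $t$. Thus $P_0s=0$, and this extends to $T_\Mw(P_{0,n})$ by linearity and continuity. Elements of that space have $P_{0,n}$-mean zero by definition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eff}]
Write $D=D_{\Mo,P_0}$. Since $\Psi_\Mo=\Psi$ on $\Mo$, the function $D$ is a gradient of the restriction, and we must show that $D\in T_\Mo(P_0)$. As $D\in T_\M(P_0)$, it suffices to prove $P_0(Dh)=0$ for each $h\in T_\M(P_0)$ orthogonal to $T_\Mo(P_0)$.

By \ref{A2}, there is a path $q_t=(1+th_t)p_0$ in $\M$ with $h_t\to h$ in $L^2(P_0)$. Let $\bar Q_t=\Pi_\Mo(Q_t)$ and $u_t=\sqrt{\bar q_t}-\sqrt{p_0}$. Both square roots have norm one, so $2\langle\sqrt{p_0},u_t\rangle=-\|u_t\|^2$. Because $P_0\in\Mo$, we have $\KL(Q_t,\bar Q_t)\le\KL(Q_t,P_0)<\infty$. Together with $\log x\le2(\sqrt x-1)$, this gives
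\begin{equation}\label{eq:key}
0\le Q_t\log\frac{\bar q_t}{p_0}\le2\langle(1+th_t)\sqrt{p_0},u_t\rangle=-\|u_t\|^2+2t\langle h_t\sqrt{p_0},u_t\rangle.
\end{equation}
By Cauchy--Schwarz, $\|u_t\|=O(t)$. Then \ref{A3} and $h_t\to h$ show that the last inner product is $o(1)\|u_t\|$, so \eqref{eq:key} yields $\|u_t\|=o(t)$. In other words, $\bar Q_t$ is a path through $P_0$ with score zero. Differentiating the identity $\Psi_\Mo(Q_t)=\Psi_\Mo(\bar Q_t)$ at $t=0$ gives $P_0(Dh)=0$.
\end{proof}

One may replace \ref{A3} by the assumption that $\Pi_\Mo$ maps smooth paths through $P_0$ to paths. The score of $\bar Q_t$ then lies in $T_\Mo(P_0)$, the last inner product in \eqref{eq:key} is $o(t)$, and again $\|u_t\|=o(t)$.

\section*{Appendix B: Examples and Counterexamples}

\paragraph{Example 1: Regression models satisfy \ref{A3}.}
Let $\M$ consist of the laws equivalent to $P_0$. Put $X=(S,W,A)$, $m_Q=E_Q(Y\mid X)$ and $e=Y-m_0$. Assume that $Y$ is bounded and that $V=E_0(e^2\mid X)$ is bounded away from zero. Let $\Mo=\{Q:m_Q\in\mathcal Q_0\}$, where $\mathcal Q_0$ consists of the functions $\theta(W,A)+S\sum_{j\le J}\beta_j\phi_j(W,A)$ with $\theta$ square-integrable and the $\phi_j$ fixed and bounded.

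A bounded $s\in L^2_0(P_0)$ with $E_0(se\mid X)\in\mathcal Q_0$ is a score of $\Mo$: tilt the law of $X$ by $1+tE_0(s\mid X)$ and that of $Y$ given $X$ by $1+t\{s-E_0(s\mid X)\}$. Let $h\perp T_\Mo(P_0)$. Taking $s=f-P_0f-eE_0(fe\mid X)/V$ for bounded $f$ shows that $h=a(X)e$. Taking $s=be/V$ for bounded $b\in\mathcal Q_0$ shows that $a\perp\mathcal Q_0$. We may assume that $a$ is bounded, because projection onto $\mathcal Q_0$ preserves boundedness and the estimate in \ref{A3} passes to $L^2(P_0)$ limits of $h$.

For $Q\in\Mo$, put $u=\sqrt q-\sqrt{p_0}$, $\Delta=m_Q-m_0$ and $\rho^2=(Q+P_0)\Delta^2$. Cauchy--Schwarz gives $|(Q-P_0)f|\le\|u\|\{2(Q+P_0)f^2\}^{1/2}$. Applied to $\rho^2=(Q-P_0)\{\Delta(2Y-m_0-m_Q)\}$, this shows that $\rho=O(\|u\|)$. Since $P_0(a\Delta)=0$, it also shows that $(Q-P_0)h=(Q-P_0)(a\Delta)=O(\|u\|^2)$. Therefore $2\langle h\sqrt{p_0},u\rangle=(Q-P_0)h-\int hu^2d\mu=O(\|u\|^2)$.

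\paragraph{Example 2: The printed approximation condition is insufficient.}
Suppose that there are no covariates, that $S$ and $A$ are independent fair coins, and that under $P_\theta$,
\[
Y\mid S,A\sim N\bigl(A\{S\theta_1+(1-S)\theta_2\},\tfrac14\bigr),\qquad\theta\in\mathbb{R}^2.
\]
Let $\M$ be this family, with true value $\theta=0$. The treatment effect in the trial is $\Psi(P_\theta)=\theta_1$. The score $\ell_\theta=4A\bigl(S(Y-\theta_1),(1-S)(Y-\theta_2)\bigr)^\top$ has identity covariance, and $P_{\theta'}\ell_\theta=\theta'-\theta$. Also $\KL(P_\theta,P_{\theta'})=|\theta-\theta'|^2/2$, so projections are Euclidean.

Put $\delta=n^{-1/3}$, $c=n^{-1/12}$, $\nu=(c,\sqrt{1-c^2})^\top$ and $v=e_1-c\nu$, where $e_1=(1,0)^\top$. Note that $v\perp\nu$. Take
\[
\Mo=\{P_\theta:\theta_2=0\},\qquad\Mw=\{P_\theta:\nu^\top\theta=\delta\}.
\]
Then $P_{0,n}$ and $\tilde P_{0,n}$ have parameters $\delta\nu$ and $\delta ce_1$, so $\Psi(\tilde P_{0,n})=\Psi(P_{0,n})$. Moreover $\Psi_\Mo(P_\theta)=\theta_1$ and $\Psi_\Mw(P_\theta)=v^\top\theta+\delta c$. Their canonical gradients are $e_1^\top\ell_\theta$ and $v^\top\ell_\theta$, and both exact remainders vanish.

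The projected gradient in the printed condition is $v^\top\ell_\vartheta$, with $\vartheta=\delta\nu$ or $\vartheta=\delta ce_1$ according to where the score along $\Mw$ is evaluated. For either choice,
\[
(\tilde P_{0,n}-P_0)(D_{\Mo,\tilde P_{0,n}}-v^\top\ell_\vartheta)=(e_1-v)^\top\delta ce_1=\delta c^3=n^{-7/12}.
\]
So the printed condition holds, although $B_n=\delta c=n^{-5/12}$.

Let $P_n^\star$ be the maximum likelihood estimator in $\Mw$. It solves $P_nD_n^\star=0$. This equation is linear in the parameter and $P_0v^\top\ell_{\delta\nu}=0$, so its solution is $\delta\nu+O_P(n^{-1/2})=o_P(n^{-1/4})$. With probability tending to one, $D_n^\star$ and $D_{\Mw,P_0}$ lie in a bounded subset of a fixed finite-dimensional space, which is Donsker. Both converge to $D_{\Mo,P_0}$ in $L^2(P_0)$. Thus every printed hypothesis holds, and yet
\[
n^{1/2}\{\psi_n^\star-\Psi(P_0)\}=n^{1/12}+O_P(1).
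\]
The middle quantity of \eqref{eq:oracle} equals $\delta c$, so the corrected condition detects this bias.

\paragraph{Example 3: The oracle remainder is needed.}
In the same family, take $\Psi(P_\theta)=\theta_1+\cos\theta_2$, $\Mo=\M$ and $\Mw=\{P_\theta:\theta_2=\pi\}$. Then $\tilde P_{0,n}=P_{0,n}=P_{(0,\pi)}$ and $D_{\Mo,P_{0,n}}=e_1^\top\ell_{(0,\pi)}=\tilde D_n$. The first two quantities in \eqref{eq:oracle} vanish, but $B_n=-2$, so \eqref{T2} fails.

\paragraph{Example 4: Squared-error projections need not be efficient.}
That other losses need not attain the oracle bound is noted in \cite{adml}. For a concrete case, return to $\Psi(P_\theta)=\theta_1$ and raise the variance of $Y$ to $1$ when $S=0$. The information matrix becomes $\mathrm{diag}(1,1/4)$. Let $\Mw=\Mo=\{P_\theta:\theta_1=\theta_2\}$, the model in which enrollment has no effect. Least squares gives $\Psi_\Mo(P_\theta)=(\theta_1+\theta_2)/2$, whose canonical gradient has variance $5/4$. The efficiency bound in $\Mo$ is $4/5$, and the bound using the trial alone is $1$.

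\paragraph{Example 5: Condition \ref{A3} cannot be deleted.}
Let $P_\theta$ be the law of independent $N(\theta_k,1)$ variables, for square-summable $\theta$, with true value $0$ and $\Psi(P_\theta)=\theta_1$. Projections are again Euclidean, and paths through $P_0$ correspond to $\theta(t)=t\eta+o(t)$ in norm. Let $\Mo$ have the compact parameter set $\{0\}\cup\{\pm(e_1+e_k)/k:k\ge2\}$, where the $e_k$ are the coordinate vectors. The directions $e_1+e_k$ have no convergent subsequence, so $T_\Mo(P_0)=\{0\}$.

A nearest point to $\theta(t)$ in this set has norm $O(t)$. Uniformly over points $a(e_1+e_k)$ of the set with $a=O(t)$, the squared distance to $\theta(t)$ is $2(a-t\eta_1/2)^2+o(t^2)$ plus a term free of $a$ and $k$, because $\eta_k\to0$. The available values of $a$ come within $O(t^2)$ of $t\eta_1/2$. Hence $\Psi_\Mo(P_{\theta(t)})=t\eta_1/2+o(t)$. Thus $D_{\Mo,P_0}$ exists and is nonzero, while the canonical gradient of $\Psi$ on $\Mo$ is zero.

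\end{document}
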